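# GAMMA MINIMAX ESTIMATION OF A BARYCENTER: HILBERT SPACES AND TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the barycenter of a distribution on a separable Hadamard space from $n$ observations under squared distance loss. The mean measure of the prior is restricted to a convex set on which the Fréchet variance has a finite supremum $V$. The barycenter of the sample and one extra point of weight $\sqrt n$ has maximum Bayes risk $V/(\sqrt n+1)^2$. For each fixed $n\ge2$, this estimator is gamma minimax under all such restrictions if and only if the space is a convex subset of a Hilbert space or an $\mathbb R$-tree. In every such Hadamard space it is exactly minimax on a ball that contains two antipodal points. For compact sample spaces and closed restrictions we determine when it is gamma minimax for all $n$.

*Mathematics Subject Classification*: 62C20, 62G05, 62R20, 53C23.
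*Key words and phrases*: gamma minimax estimation, Fréchet mean, Hadamard space, $\mathbb R$-tree, Dirichlet process.

## 1. Introduction

Suppose that we observe independent copies $Y_1,\dots,Y_n$ of a random element $Y$ of a measurable space $(\mathcal Y,\mathcal B)$. Let $z$ be a measurable map from $\mathcal Y$ to a separable *Hadamard space* $(H,\rho)$, and put $Z=z(Y)$, $Z_j=z(Y_j)$. Thus $H$ is complete, any two points are joined by a unique geodesic segment $[x,y]$, and the point $x\#_ty$ at fraction $t$ of the way from $x$ to $y$ satisfies

$$\Delta_t(w;x,y):=(1-t)\rho^2(w,x)+t\rho^2(w,y)-t(1-t)\rho^2(x,y)-\rho^2(w,x\#_ty)\ge0\tag{1}$$

for all $w\in H$. Examples are closed convex subsets of Hilbert spaces, hyperbolic spaces, positive definite matrices with the affine invariant metric, and spaces of phylogenetic trees. A triangle is a *tripod* if its three sides have a common point, and $H$ is an *$\mathbb R$-tree* if all its triangles are tripods.

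The unknown law $P$ of $Y$ lies in the set $\mathcal P$ of probability measures for which
$$F_P(x)=E_P\,\rho^2(x,Z)$$
is finite. This function has a unique minimizer $p=b(P)$, the *barycenter* or Fréchet mean. Its minimum $\sigma^2(P)$ is the *variance*. The risk of an $H$-valued estimator $d$, and its Bayes risk under a prior $\pi$ on $\mathcal P$, are
$$R(d,P)=E_P\,\rho^2(d,b(P)),\qquad r(d,\pi)=E_\pi R(d,P).$$

The *mean measure* of $\pi$ is $P_\pi(B)=E_\pi P(B)$. Throughout the paper the class of priors is

$$\Gamma=\{\pi:P_\pi\in\mathcal Q\},\quad\text{where }\emptyset\ne\mathcal Q\subset\mathcal P\text{ is convex and }V:=\sup_{Q\in\mathcal Q}\sigma^2(Q)<\infty.\tag{2}$$

An estimator is *$\Gamma$-minimax* if it minimizes $\sup_{\pi\in\Gamma}r(d,\pi)$. When $z$ is bounded and $\mathcal Q=\mathcal P$, this is ordinary minimaxity.

Wilczyński (2003) solved this problem for bounded $z$ in a Euclidean space, with $\mathcal Q$ given by a convex constraint on the first two moments of $Z$. He showed that, for a suitable point $c$, the estimator $(\sqrt n\,c+\sum Z_j)/(n+\sqrt n)$ is $\Gamma$-minimax with risk $V/(\sqrt n+1)^2$. The minimax case goes back to Hodges and Lehmann (1950), Dykstra (1990) and Wilczyński (1992).

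The proof of that theorem uses linearity, but the statement does not. The parameter, the loss and $V$ are defined by distances alone. So is the estimator, which is the barycenter of a measure on $H$:

$$d_\Gamma=b\Big(\frac{\sqrt n\,\delta_c+\sum_{j=1}^n\delta_{Z_j}}{n+\sqrt n}\Big).\tag{3}$$

We therefore ask in which Hadamard spaces the theorem is true.

The formula for the maximum Bayes risk of $d_\Gamma$ holds in all of them (Theorem 1), and so does $\Gamma$-minimaxity when $n=1$. For any fixed $n\ge2$, the estimator is $\Gamma$-minimax for every class (2) in exactly two kinds of space: convex subsets of Hilbert spaces and $\mathbb R$-trees (Theorems 2 and 3). In other spaces it is optimal for some classes only. For compact $\mathcal Y\subset H$ and closed $\mathcal Q$, Theorem 4 identifies the classes for which it is optimal for all $n$. We do not find the $\Gamma$-minimax rule when $d_\Gamma$ fails to be one.

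Barycenter estimation in Hadamard spaces has a large literature. Sturm (2003) proved the risk bound $\sigma^2(P)/n$ for a recursively defined mean. For the empirical barycenter, Le Gouic *et al.* (2023) proved the same bound under a lower curvature bound, and Brunel and Serres (2025) obtained $2\sigma^2(P)/n$ in general. Boukhateb *et al.* (2026) removed the factor 2 by working in the tangent cone. Our upper bounds adapt Sturm's recursion and the tangent cone method. Schötz (2026) gave bounds for weighted samples, and McCormack and Hoff (2022) studied geodesic shrinkage.

We know of no earlier exact solution of this nonparametric minimax problem outside the linear case. On a ball of radius $R$ containing two antipodal points, the sharp bounds above give the maximum risk $R^2/n$. We show that the minimax risk is $R^2/(\sqrt n+1)^2$.

## 2. The estimate and its maximum risk

We use the following facts from Sturm (2003, Sections 4 and 6). The barycenter lies in every closed convex set that carries $Z$. It is 1-Lipschitz in the law of $Z$ for the Wasserstein distance $W_1$. It satisfies the *variance inequality*

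$$e_P(x):=F_P(x)-\sigma^2(P)-\rho^2(x,b(P))\ge0.\tag{4}$$

From Bridson and Haefliger (1999, Chapters II.1–II.3) we use four more:

- Local geodesics are geodesics.
- The nearest point projection onto a closed convex set is well defined and 1-Lipschitz.
- The derivative of $t\mapsto\rho^2(w,x\#_ty)$ at $0$ is $-2\rho(x,w)\rho(x,y)\cos\angle_x(w,y)$ (the first variation formula).
- Completed tangent cones are Hadamard spaces.

We first define the point $c$ in (3).

**LEMMA 1.** *There is a unique $c\in H$ such that $F_Q(c)\le V$ for all $Q\in\mathcal Q$. Moreover, $b(Q_j)\to c$ whenever $Q_j\in\mathcal Q$ and $\sigma^2(Q_j)\to V$.*

*Proof.* Apply (4) to $Q,Q'\in\mathcal Q$ at the barycenter of $(Q+Q')/2$. This gives
$$V\ge\tfrac12\sigma^2(Q)+\tfrac12\sigma^2(Q')+\tfrac14\rho^2(b(Q),b(Q')).$$
Hence the barycenters of all sequences with $\sigma^2(Q_j)\to V$ converge to one point $c$.

Fix $Q\in\mathcal Q$ and choose $Q_j\in\mathcal Q$ with $\sigma^2(Q_j)\ge V-j^{-2}$. Put $Q_j'=(1-1/j)Q_j+Q/j$ and $c_j=b(Q_j')$. Then
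$$V\ge\sigma^2(Q_j')\ge(1-1/j)(V-j^{-2})+F_Q(c_j)/j.$$
Thus $\sigma^2(Q'_j)\to V$, so $c_j\to c$. The same inequality gives $F_Q(c_j)\le V+1/j$, and therefore $F_Q(c)\le V$.

If $c'$ also has this property, then (4) gives $\rho^2(c',b(Q_j))\le j^{-2}$, so $c'=c$. ∎

**THEOREM 1.** *For every class (2) and every $n\ge1$, the estimator (3) satisfies*

$$R(d_\Gamma,P)\le\frac{F_P(c)}{(\sqrt n+1)^2}\quad(P\in\mathcal P),\qquad\sup_{\pi\in\Gamma}r(d_\Gamma,\pi)=\frac V{(\sqrt n+1)^2}.\tag{5}$$

*Proof.* We will bound the error by the length of a sum formed in the tangent cone, and then compute with that sum as in a Hilbert space.

Let $T$ be the completed tangent cone at $p=b(P)$. Write $|\xi-\eta|$ for its metric and $|\xi|$ for the distance to the apex. The product $\langle\xi,\eta\rangle=\frac12(|\xi|^2+|\eta|^2-|\xi-\eta|^2)$ is positively homogeneous in each argument, and its absolute value is at most $|\xi||\eta|$. The map $\log:H\to T$ is 1-Lipschitz, and $|\log x|=\rho(p,x)$.

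Since $p$ minimizes $F_P$, the first variation formula gives

$$E_P\langle q,\log Z\rangle\le0\tag{6}$$

for $q\in\log H$. By homogeneity and density, (6) holds for all $q\in T$.

Let $\xi\oplus\eta$ be twice the midpoint of $\xi$ and $\eta$. Apply (1) in $T$ with $t=1/2$ and $w=\lambda q$. Taking $\lambda=0$ and letting $\lambda\to\infty$ yields, respectively,

$$|\xi\oplus\eta|^2\le|\xi|^2+2\langle\xi,\eta\rangle+|\eta|^2,\qquad\langle q,\xi\oplus\eta\rangle\ge\langle q,\xi\rangle+\langle q,\eta\rangle.\tag{7}$$

Put $B_0=\sqrt n\log c$ and $B_k=B_{k-1}\oplus\log Z_k$. By independence, (6), (7) and (4),
$$E_P|B_n|^2\le n\rho^2(c,p)+n\sigma^2(P)\le nF_P(c).$$

Let $\mu$ be the measure in (3), and put $\ell=\rho(d_\Gamma,p)$ and $q=\log d_\Gamma$. Since $\log$ is 1-Lipschitz,
$$F_\mu(d_\Gamma)\ge\ell^2-2\int\langle q,\log x\rangle\,\mu(dx)+F_\mu(p).$$
Also $F_\mu(p)\ge F_\mu(d_\Gamma)+\ell^2$ by (4). Adding these inequalities and using (7), we obtain
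$$\ell^2\le\int\langle q,\log x\rangle\,\mu(dx)\le\frac{\langle q,B_n\rangle}{n+\sqrt n}\le\frac{\ell\,|B_n|}{n+\sqrt n}.$$
This proves the first part of (5). Lemma 1 then gives $r(d_\Gamma,\pi)\le V/(\sqrt n+1)^2$ for $\pi\in\Gamma$.

Finally, for $Q\in\mathcal Q$ consider the prior that draws $y$ from $Q$ and sets $P=\delta_y$. It belongs to $\Gamma$. Under it the Bayes risk of $d_\Gamma$ is $F_Q(c)/(\sqrt n+1)^2\ge\sigma^2(Q)/(\sqrt n+1)^2$. Taking the supremum over $Q$ completes the proof. ∎

## 3. Gamma minimaxity

Call $P$ *flat* if the law of $Z$ under $P$ is carried by a closed convex set that is isometric to a convex subset of a Hilbert space. Every measure on two points is flat. Call $Q$ a *flat mixture* if $Q=\int P\,m(dP)$ for a prior $m$ concentrated on flat measures that all have the same barycenter. That point is then $b(Q)$.

**THEOREM 2.** *For a class (2), the estimator $d_\Gamma$ is $\Gamma$-minimax in each of the following cases:*

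(a) *$n=1$;*

(b) *$V$ is the supremum of $\sigma^2(Q)$ over the flat mixtures $Q\in\mathcal Q$;*

(c) *$H$ is isometric to a convex subset of a Hilbert space or is an $\mathbb R$-tree.*

*Proof.* By Theorem 1, it is enough to construct, for the relevant $Q\in\mathcal Q$, a prior $\pi$ with $P_\pi=Q$ such that

$$r(d,\pi)\ge\sigma^2(Q)/(\sqrt n+1)^2\quad\text{for all }d.\tag{8}$$

(a) With probability $1/2$ let $P=Q$. Otherwise draw $y$ from $Q$ and let $P=\delta_y$. By the triangle inequality,
$$r(d,\pi)=\tfrac12E_Q\big[\rho^2(d(Y),b(Q))+\rho^2(d(Y),Z)\big]\ge\tfrac14\sigma^2(Q).$$

(b) Let $Q=\int P\,m(dP)$ be a flat mixture with barycenter $o$. Let $\pi_P$ be the Dirichlet process with parameter $\sqrt nP$, and put $\pi=\int\pi_P\,m(dP)$. Then $P_\pi=Q$.

Fix a flat $P$ with barycenter $o$, and a closed convex set $C$ as in the definition of flatness. Under $\pi_P$ the observations lie in $C$ almost surely, and the parameter is an ordinary mean in the Hilbert space containing $C$. Projecting an estimator onto $C$ does not increase its loss.

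By Ferguson (1973), applied to each coordinate, the posterior mean is $(\sqrt n\,o+\sum Z_j)/(n+\sqrt n)$. Its risk at $P'$ is $F_{P'}(o)/(\sqrt n+1)^2$. Hence $r(d,\pi_P)\ge F_P(o)/(\sqrt n+1)^2$ for every $d$. Integration with respect to $m$ gives (8).

(c) In the Hilbert case every $Q$ is flat. We show that in an $\mathbb R$-tree every $Q$ is a flat mixture.

Put $o=b(Q)$ and $\ell(y)=\rho(o,z(y))$. The components $U_i$ of $H\setminus\{o\}$ are open, so there are countably many. Two points subtend at $o$ the angle $0$ if they lie in the same component, and the angle $\pi$ otherwise. Let
$$m_i=\int_{z^{-1}(U_i)}\ell\,dQ,\qquad M=\sum m_i.$$
If $M=0$, then $Q$ is flat, so assume $M>0$. Inequality (6), with $q$ the direction of $U_i$, gives $m_i\le M/2$.

Divide a circle of length $M$ into arcs $J_i$ of lengths $m_i$. Let $w_{ij}$ be the length of the intersection of $J_i$ with the arc opposite to $J_j$. Then $w_{ij}=w_{ji}$, $w_{ii}=0$ and $\sum_jw_{ij}=m_i$.

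For $m_i>0$ let $\nu_i$ be the normalized restriction of $\ell\,dQ$ to $z^{-1}(U_i)$, and put $\kappa=\sum w_{ij}\,\nu_i\otimes\nu_j$. Both marginals of $\kappa$ equal $\ell\,dQ$. For $\kappa$-almost all $(y,y')$ the point $o$ lies inside $[z(y),z(y')]$, so the flat measure
$$P_{y,y'}=\frac{\ell(y')\delta_y+\ell(y)\delta_{y'}}{\ell(y)+\ell(y')}$$
has barycenter $o$. Moreover,
$$\int P_{y,y'}\,\frac12\Big(\frac1{\ell(y)}+\frac1{\ell(y')}\Big)d\kappa=\frac12\int\Big(\frac{\delta_y}{\ell(y)}+\frac{\delta_{y'}}{\ell(y')}\Big)d\kappa=Q|_{\{z\ne o\}}.$$
The rest of $Q$ is a mixture of point masses with barycenter $o$. Thus (b) applies. ∎

## 4. The converse

In this section and the next, $\mathcal Y$ is a compact subset of $H$ and $z$ is the inclusion map.

**THEOREM 3.** *Fix $n\ge2$. Suppose that $d_\Gamma$ is $\Gamma$-minimax whenever $\mathcal Y$ consists of three points of $H$ and $\mathcal Q$ consists of one measure. Then $H$ is isometric to a convex subset of a Hilbert space or is an $\mathbb R$-tree.*

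The proof uses a second estimator whose risk is also bounded as in (5). If $d_\Gamma$ is $\Gamma$-minimax, this estimator can have no slack against a least favourable prior. We will deduce that every triangle is flat or a tripod, and then that $H$ has only one of these two types.

A triangle is *flat* if its convex hull is isometric to that of a Euclidean triangle, possibly degenerate. We need two observations.

**(F1)** *The triangle $(w,x,y)$ is flat if and only if $\Delta_t(w;x,y)=0$ for some $t\in(0,1)$.*

Indeed, the function $t\mapsto\rho^2(w,x\#_ty)-t^2\rho^2(x,y)$ is convex by (1), and such an equality makes it affine. By the first variation formula, the angle at $x$ then equals the Euclidean comparison angle. The Flat Triangle Lemma (Bridson and Haefliger (1999), II.2.9) says that this forces flatness. The converse is clear. In particular, limits of flat triangles are flat.

**(F2)** *If $e_P(s)=0$, then $(b(P),s,y)$ is flat for every $y\in\operatorname{supp}P$. If $P=(1-t)\delta_x+t\delta_y$, then $e_P(s)=\Delta_t(s;x,y)$.*

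The second statement is immediate. With $p=b(P)$, the first follows from (F1) and
$$0\le e_P(p\#_{1/2}s)=\tfrac12e_P(s)-\int\Delta_{1/2}(y;p,s)\,P(dy).$$

For $a\ge0$ define
$$S_0=c,\qquad S_k=S_{k-1}\#_{1/(a+k)}Z_k.$$
For $a=0$ this is Sturm's recursive mean. With $t=1/(a+k)$, inequality (1) gives, for every $s\in H$,
$$E_P\rho^2(s\#_tZ,p)\le(1-t)^2\rho^2(s,p)+t^2\sigma^2(P)-t(1-t)e_P(s).$$
Multiplying by $(a+k)^2$ and iterating, we get

$$(a+n)^2R(S_n,P)\le a^2\rho^2(c,p)+n\sigma^2(P)-\sum_{k=0}^{n-1}(a+k)E_P\,e_P(S_k).\tag{9}$$

Unless stated otherwise, we take $a=\sqrt n$.

**LEMMA 2.** *Let $\mathcal Q$ be weakly closed, and suppose that $d_\Gamma$ is $\Gamma$-minimax for the sample size $n$. Then there is $\pi\in\Gamma$ such that*

(i) *$r(d,\pi)\ge V/(\sqrt n+1)^2=r(S_n,\pi)$ for every continuous estimator $d$;*

(ii) *$e_P(S_k(y_1,\dots,y_k))=0$ whenever $P\in\operatorname{supp}\pi$, $0\le k<n$ and $y_1,\dots,y_k\in\operatorname{supp}P$.*

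*Proof.* The set $\Gamma$ is convex and weakly compact. For continuous $d$, the function $r(d,\cdot)$ is affine and continuous. For continuous $d$ and $d'$, the estimator $d\#_td'$ is continuous, and by (1),
$$r(d\#_td',\cdot)\le(1-t)r(d,\cdot)+t\,r(d',\cdot).$$
Under these conditions the minimax theorem of Fan (1953, Theorem 2) gives $\max_\pi\inf_dr=\inf_d\max_\pi r$, with $d$ ranging over continuous estimators. By hypothesis the right side is at least $V/(\sqrt n+1)^2$. Let $\pi$ attain the maximum on the left.

By (9), (4) and Lemma 1,
$$V\le(\sqrt n+1)^2r(S_n,\pi)\le V-\frac1n\sum_{k=0}^{n-1}(\sqrt n+k)E_\pi E_P\,e_P(S_k).$$
This proves (i) and shows that each expectation in the sum vanishes. The integrands are continuous and nonnegative, so (ii) follows. ∎

For a nonempty $K\subset H$, let $M(K)$ be the smallest set that contains $K$ and contains $[s,y]$ whenever it contains $s$ and $y\in K$. The next lemma uses the embedding construction of Schoenberg (1938). A related test for flatness, based on equality in (4), is in Lytchak (2026, Section 13.1).

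**LEMMA 3.** *If $(s,y,y')$ is flat for all $s\in M(K)$ and $y,y'\in K$, then $M(K)$ is convex and isometric to a convex subset of a Hilbert space.*

*Proof.* Each $s\in M(K)$ is reached from some $y_1\in K$ by finitely many moves $s\mapsto s\#_ty$ with $y\in K$. Apply the corresponding moves $\lambda\mapsto(1-t)\lambda+t\delta_y$ to $\delta_{y_1}$, and call the result a *mark* of $s$. Every finitely supported probability measure on $K$ is a mark of some point.

Put
$$N(\lambda,\lambda')=-\tfrac12\iint\rho^2\,d(\lambda-\lambda')\,d(\lambda-\lambda').$$
Then $N(\delta_y,\delta_{y'})=\rho^2(y,y')$. Being a quadratic form in $\lambda-\lambda'$, the function $N$ satisfies the analogue of (1) with equality. By induction on the number of moves, the hypothesis gives $\rho^2(s,y)=N(\lambda,\delta_y)$ for every $y\in K$ and every point $s$ with mark $\lambda$.

For marked points put $D(s,s')=N(\lambda,\lambda')-\rho^2(s,s')$. We have just shown that $D$ vanishes when one of the marks is a point mass reached without moves. Hence

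$$D(s\#_ty,s')=(1-t)D(s,s')+\Delta_t(s';s,y)\ge(1-t)D(s,s').\tag{10}$$

By induction, $D\ge0$.

Now move $s$ towards the atoms of $\lambda'$, one at a time, until its mark is $(\lambda+\lambda')/2$. The factors $1-t$ of these moves have product $1/2$. Move $s'$ likewise towards the atoms of $\lambda$. The resulting points $s_1,s_1'$ have equal marks, so (10) gives
$$0\ge D(s_1,s_1')\ge\tfrac14D(s,s').$$
Thus $D=0$.

It follows that $-\frac12\iint\rho^2$ is a positive semidefinite form on finitely supported signed measures of total mass zero. Fix $y_0\in K$. In the Hilbert space defined by this form, $s\mapsto\lambda-\delta_{y_0}$ is an isometry of $M(K)$ onto a convex set. Since geodesics in $H$ are unique, $M(K)$ is convex. ∎

**LEMMA 4.** *If every triangle in $H$ is flat or a tripod, then $H$ is isometric to a convex subset of a Hilbert space or is an $\mathbb R$-tree.*

*Proof.* If all triangles are flat, apply Lemma 3 with $K=H$. Otherwise there is a tripod $(x_1,x_2,x_3)$ whose center $o$ is not a vertex. Its vertices subtend pairwise angles $\pi$ at $o$. Call any triple with this property a *fork*.

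We claim that $\theta_i=\angle_o(w,x_i)\in\{0,\pi\}$ for every fork and every $w\ne o$. For $i\ne j$, the point $o$ is interior to $[x_i,x_j]$. If $(w,x_i,x_j)$ is flat, then $\theta_i+\theta_j=\pi$. If it is a tripod, then $\theta_i,\theta_j\in\{0,\pi\}$.

So if $\theta_1\notin\{0,\pi\}$, then $\theta_2=\theta_3=\pi-\theta_1$ and $\theta_2+\theta_3=\pi$, which forces $\theta_1=\pi/2$. In that case $(o,w,x_1)$ is not a tripod, so it is flat. The midpoint of $[w,x_1]$ then makes an angle in $(0,\pi/2)$ with $x_1$. We have just seen that no point can do so, and the claim follows.

Next let $w,w'\ne o$. At most one of the angles $\angle_o(w,x_i)$ is $0$, so $w$ forms a fork with two of the $x_i$. The claim, applied to this fork, gives $\angle_o(w,w')\in\{0,\pi\}$. Hence $(o,w,w')$ is not a nondegenerate flat triangle, and so it is a tripod.

Suppose finally that $H$ contains a nondegenerate flat triangle, with convex hull $C$. Let $w\ne o$ be an interior point of $C$. For $w'\in C\setminus\{w\}$, the angle $\angle_w(o,w')$ is a vertex angle of a tripod, so it is $0$ or $\pi$. It is continuous in $w'$, hence constant. It cannot be $0$ for two opposite directions, so it is $\pi$.

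Thus $w\in[o,w']$ for all $w'\in C$, and $w$ is the point of $C$ nearest to $o$. This cannot hold for two different interior points. Therefore all triangles are tripods. ∎

*Proof of Theorem 3.* By Lemma 4, it suffices to show that each triangle $(x,x',w)$ is flat or a tripod. We may assume that it is not *collinear*, that is, no vertex lies on the opposite side.

Let $\mathcal Y=\{x,x',w\}$, and let $\gamma$ parametrize $[x,x']$ by arc length. We identify points of $[x,x']$ with their parameters and put
$$\varphi(t)=\rho^2(w,\gamma(t))-t^2.$$
This function is convex, and the triangle is flat if it is affine. Put
$$I=[x,x']\setminus([w,x]\cup[w,x']),\qquad\tau=1/(\sqrt n+1).$$

Say that $c\in H$ has property $(*)$ if there is a probability measure $P$ on $\mathcal Y$ such that
$$e_P(s)=0\quad\text{and}\quad(b(P),s,y)\text{ is flat}$$
for all $y\in\mathcal Y$ and all $s\in\{c,\ c\#_\tau x,\ c\#_\tau x',\ c\#_\tau w\}$. By compactness of the simplex, the set of such $c$ is closed.

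*Step 1. Every $c\in I$ has property $(*)$.* Let $\mu$ be the measure on $\{x,x'\}$ with barycenter $c$, and put $Q_\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_w$. Then $c_\varepsilon=b(Q_\varepsilon)\to c$ as $\varepsilon\to0$. Let $\pi_\varepsilon$ be given by Lemma 2 for $\mathcal Q=\{Q_\varepsilon\}$.

Suppose that some $P\in\operatorname{supp}\pi_\varepsilon$ charges all three points. Then Lemma 2(ii) with $k=0,1$, together with (F2), shows that $c_\varepsilon$ has property $(*)$. Here we use $n\ge2$. If this happens along a sequence $\varepsilon\to0$, we are done.

Assume instead that, for all small $\varepsilon$, every $P\in\operatorname{supp}\pi_\varepsilon$ has at most two atoms. Since $\mathcal Y$ is finite, Lemma 2(i) says that $S_n$ is a Bayes estimator. At every sample of positive marginal probability, it therefore equals the barycenter of the posterior law of $p$.

If $\delta_w$ were the only measure in $\operatorname{supp}\pi_\varepsilon$ charging $w$, we would get $S_n(w,\dots,w)=w$. This would mean $c_\varepsilon=w$, which is false for small $\varepsilon$. So some $P\in\operatorname{supp}\pi_\varepsilon$ has exactly two atoms, $w$ and $y\in\{x,x'\}$. Since $e_P(c_\varepsilon)=0$, the triangle $(c_\varepsilon,w,y)$ is flat by (F2) and (F1).

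The sample $(w,y,\dots,y)$ has positive marginal probability, and given this sample $p\in[w,y]$ almost surely. Hence $S_n(w,y,\dots,y)\in[w,y]$. But in the flat triangle this point is
$$\frac{\sqrt n\,c_\varepsilon+w+(n-1)y}{n+\sqrt n}.$$
Thus $c_\varepsilon,w,y$ are collinear.

Passing to the limit along a subsequence, we may assume by symmetry that $c,w,x$ are collinear. The case $c\in[w,x]$ contradicts $c\in I$. The case $w\in[c,x]$ gives $w\in[x,x']$. In the case $x\in[c,w]$, the path $[x',x]\cup[x,w]$ is a local geodesic, so $x\in[x',w]$. The last two conclusions contradict our assumption on the triangle. This proves Step 1.

*Step 2. If an interior point $c$ of $[x,x']$ has property $(*)$, then $\varphi$ is affine near $c$.* Let $P$ be as in $(*)$, and put $p=b(P)$, $u=c\#_\tau x$ and $u'=c\#_\tau x'$.

Suppose that $P(\{w\})>0$. Since $(p,u,x')$ is flat, $\rho^2(p,\gamma(t))-t^2$ is affine on $[u,u']$. On that interval, therefore,
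$$e_P(\gamma(t))=P(\{w\})\varphi(t)+\text{an affine function}.$$
The left side vanishes at $u$, $c$ and $u'$. As $\varphi$ is convex, it is affine on $[u,u']$.

Suppose that $P(\{w\})=0$. Then $p\in[x,x']$. Flatness of $(p,u,w)$ and $(p,u',w)$ shows that $\varphi$ is affine on $[p,u]$ and on $[p,u']$. If $p\ne c$, one of these intervals has $c$ in its interior, and we are done.

If $p=c$, then $P$ charges both $x$ and $x'$. By (F2) and (F1), the triangle $(c\#_\tau w,x,x')$ is flat. Since $c\#_\tau w$ and $w$ define the same direction at $c$, this gives
$$\angle_c(w,x)+\angle_c(w,x')=\pi.$$
By the first variation formula, $\varphi$ is differentiable at $c$. Its two affine pieces thus have the same slope.

*Step 3. Conclusion.* The sets $[x,x']\cap[w,x]$ and $[x,x']\cap[w,x']$ are closed subintervals, and $\varphi$ is affine on each of them.

If $I$ is empty, these intervals cover $[x,x']$, so they meet. The triangle is then a tripod.

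If $I$ is nonempty, every interior point of $[x,x']$ lies in the interior of one of these intervals or in the closure of $I$. Points of the latter kind have property $(*)$ by Step 1. By Step 2, $\varphi$ is locally affine inside $[x,x']$, hence affine. The triangle is then flat. ∎

## 5. A criterion for a given class

We now show that flat mixtures account for all compact problems in which $d_\Gamma$ is optimal for every sample size.

**THEOREM 4.** *Let $\mathcal Y\subset H$ be compact, let $z$ be the inclusion map, and let $\mathcal Q$ be convex and weakly closed. The following are equivalent:*

(i) *$d_\Gamma$ is $\Gamma$-minimax for every $n$;*

(ii) *$d_\Gamma$ is $\Gamma$-minimax for infinitely many $n$;*

(iii) *some $Q\in\mathcal Q$ with $\sigma^2(Q)=V$ is a flat mixture.*

*Proof.* By Theorem 2(b), only the implication (ii)⇒(iii) needs proof. Let $\pi_n$ be the priors from Lemma 2, and pass to a subsequence converging weakly to some $\pi\in\Gamma$. We will show that $Q=P_\pi$ has the required properties.

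Apply Lemma 2(i) to the recursive mean with $a=0$. By (9),
$$\frac V{(\sqrt n+1)^2}\le\frac1nE_{\pi_n}\sigma^2(P).$$
In the limit, $E_\pi\sigma^2(P)\ge V$. On the other hand, by (4) and Lemma 1,
$$E_\pi\big[\sigma^2(P)+\rho^2(c,b(P))\big]\le F_Q(c)\le V.$$
Hence $b(P)=c$ for $\pi$-almost all $P$, and $\sigma^2(Q)=V$.

It remains to show that each $P\in\operatorname{supp}\pi$ is flat. Choose $P_n\in\operatorname{supp}\pi_n$ converging to $P$, and put $K=\operatorname{supp}P$.

Every $s\in M(K)$ is reached from some $y_1\in K$ by moves towards points $y_2,\dots,y_m\in K$, with fractions $t_i\in(0,1)$. Write $t_i=\lambda_i/(\lambda_1+\dots+\lambda_i)$, where all $\lambda_i>0$ and $\sum\lambda_i=1$. Choose $y_{i,n}\in\operatorname{supp}P_n$ with $y_{i,n}\to y_i$.

Consider the sample whose $i$th block consists of $k_i=\lfloor\lambda_i(n-1)\rfloor$ copies of $y_{i,n}$. Its length $k$ is less than $n$. The $i$th block moves the recursive mean towards $y_{i,n}$ by the fraction
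$$\frac{k_i}{\sqrt n+k_1+\dots+k_i}.$$
This tends to $1$ for $i=1$ and to $t_i$ for $i>1$. Thus $S_k\to s$, and Lemma 2(ii) gives $e_P(s)=0$ in the limit.

Now let $s\in M(K)$ and $y\in K$. By (F2), $\Delta_t(b(P);s,y)=0$. Since $e_P$ vanishes on $[s,y]\subset M(K)$, we have $F_P=\sigma^2(P)+\rho^2(\cdot,b(P))$ on this segment. Consequently,
$$\int\Delta_t(y';s,y)\,P(dy')=\Delta_t(b(P);s,y)=0.$$
So $(s,y,y')$ is flat for every $y'\in K$. Lemma 3 shows that $P$ is flat. ∎

## 6. Examples

**EXAMPLE 1 (balls).** Let $z(\mathcal Y)$ lie in the closed ball with center $o$ and radius $R>0$, and suppose that it contains two points at distance $2R$. Take $\mathcal Q=\mathcal P$. Then $F_Q(o)\le R^2$ for all $Q$, and the uniform measure on the two points is flat with variance $R^2$.

By Theorem 2(b), the estimator (3) with $c=o$ is minimax for every $n$, and the minimax risk is $R^2/(\sqrt n+1)^2$. By (9), the recursive estimator $S_n$ is minimax too. The empirical barycenter is not, since its risk at the two-point measure is $R^2/n$.

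For instance, consider the $k\times k$ positive definite matrices with spectrum in $[\alpha,\beta]$, where $0<\alpha<\beta$. Use the metric $\rho(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. The two points are $\alpha I$ and $\beta I$. A minimax estimator of the Karcher mean is the weighted Karcher mean of the data, each with weight 1, and of $\sqrt{\alpha\beta}\,I$, with weight $\sqrt n$. The minimax risk is
$$\frac{k\log^2(\beta/\alpha)}{4(\sqrt n+1)^2}.$$

**EXAMPLE 2 (symmetry).** Let $\iota:\mathcal Y\to\mathcal Y$ be measurable, and let $o$ be the midpoint of $z(y)$ and $z(\iota y)$ for every $y$. Suppose that $\mathcal Q$ in (2) contains $\iota_*Q$ whenever it contains $Q$. Then $(Q+\iota_*Q)/2$ is a flat mixture with variance $F_Q(o)\ge\sigma^2(Q)$. So $c=o$, and $d_\Gamma$ is $\Gamma$-minimax for every $n$. This extends the centrosymmetric example of Wilczyński (2003) to every separable Hadamard space.

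**EXAMPLE 3 (a tripod).** Let $\mathcal Y$ consist of the three ends of a tripod with legs of length 1, and let $\mathcal Q=\{Q\}$ with $Q$ uniform. By the proof of Theorem 2, a least favourable prior picks two ends at random and gives them weights with the $\mathrm{Beta}(\sqrt n/2,\sqrt n/2)$ distribution.

For $n\ge2$, the Dirichlet prior with parameter $\sqrt nQ$ is not least favourable, in contrast to the linear case. Indeed, if $P=(P_1,P_2,P_3)$ has $P_1>1/2$ and the first observation is the second end, then $e_P(S_1)=4P_3/(\sqrt n+1)$. By (9), the Bayes risk of $S_n$ under this prior is less than $(\sqrt n+1)^{-2}$.

**EXAMPLE 4 (negative curvature).** Suppose that all flat triangles in $H$ are degenerate, as in hyperbolic space. Let $\mathcal Y\subset H$ be compact with circumradius $R>0$, and take $\mathcal Q=\mathcal P$. Lemma 1 gives $V=R^2$, and $c$ is the circumcenter.

A measure of variance $R^2$ is carried by the sphere of radius $R$ about $c$. A flat measure on that sphere with barycenter $c$ lies on one geodesic, so it charges two antipodal points. Example 1 and Theorem 4 now give a complete alternative:

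- If $\operatorname{diam}\mathcal Y=2R$, then $d_\Gamma$ is minimax for every $n$.
- If $\operatorname{diam}\mathcal Y<2R$, then the minimax risk is strictly less than $R^2/(\sqrt n+1)^2$ for all sufficiently large $n$.

The second case includes the vertices of any equilateral triangle in the hyperbolic plane, however small.
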